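# Asymptotic Distribution of the Nonparametric Maximum Likelihood Estimate for Interval Censoring Model Case II with an Unbounded Gap Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the asymptotic distribution of the exact nonparametric maximum likelihood estimate under case II interval censoring when the density of the gap between the two inspections behaves like $x^{\kappa-1}$ near zero, with $0<\kappa<1$. Gamma gaps of shape $\kappa$ are an example. The event time has a positive Lipschitz density on a compact interval, and the inspection density is positive and Lipschitz there apart from the singular factor. The rate at an interior point is $n^{1/(2+\kappa)}$, and it is locally optimal. The limit is given by maximum likelihood for a Poisson process of intervals on the whole line, a problem which we show has a unique centred solution. The logarithm of the tail of the limit is of order $-x^{2+\kappa}$, so the law is neither normal nor Chernoff's.

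**Keywords:** interval censoring case II, nonparametric maximum likelihood estimate, non-standard asymptotics, Poisson process

## 1. Introduction

Under interval censoring case II, a subject is inspected at two times $U<V$, and one learns whether an event occurred before, between or after them. The standard estimator of the distribution function of the event time is the nonparametric maximum likelihood estimate (NPMLE) of Turnbull (1976). With a single inspection it is an isotonic regression, and it converges at rate $n^{1/3}$ to a multiple of Chernoff's distribution. With two inspections the likelihood couples its values at different points, and much less is known.

Groeneboom (1996) obtained a Chernoff limit at rate $n^{1/3}$ in the separated case, where $V-U$ is bounded away from zero. When the density of $(U,V)$ is positive and finite on the diagonal, Groeneboom and Wellner (1992), hereafter GW, conjectured a Chernoff limit at rate $(n\log n)^{1/3}$. Birgé (1999) attained that rate with a histogram estimator; see also Groeneboom and Ketelaars (2011). Geskus and Groeneboom (1999) proved efficiency of the NPMLE for smooth functionals without separation. Groeneboom (2025) describes the pointwise limit as unknown outside the separated case.

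Yuan, Wei, Makambi and Wang (2014) proposed to get around the difficulty with an approximate NPMLE. It pools the two inspections into one isotonic regression and has rate $n^{1/3}$. As an illustration they suggested taking $V$ to be $U$ plus an independent Gamma variable. This design raises a question that the earlier results and conjectures do not cover. If the Gamma shape $\kappa$ is less than one, the density of $(U,V)$ is infinite on the diagonal. How does the exact NPMLE behave then?

We answer this for $0<\kappa<1$, under positivity and Lipschitz conditions on a compact support. The NPMLE is faster than $n^{1/3}$ by a power of $n$, and its limit belongs to a new family of laws indexed by $\kappa$. The case $\kappa=1$, which is that of the GW conjecture, is not treated here.

The following count explains the result. Perturb the distribution function by $h$ on a window of length $h$. Observed intervals of length between $\ell$ and $2\ell$, where $\ell\ge h$, carry information of order $nh^3\ell^{\kappa-1}$ about the perturbation. For $\kappa=1$ all scales contribute equally, which produces the logarithm in the conjecture. For $\kappa<1$ the shortest intervals dominate. At the critical width, where $nh^{2+\kappa}=1$, there are only boundedly many of them, so they remain visible individually in the limit.

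The proof borrows several ideas. We use Turnbull's self-consistency equation and the integral operator of Geskus and Groeneboom (1999). As in Groeneboom (1996), averages of the error are controlled before its values. We pass from averages to values by a touching argument in the style of Silvestre (2006). Uniqueness in the limit problem follows the familiar pattern from elliptic equations of combining a Caccioppoli inequality with a Poincaré inequality.

Section 2 states the model and the results. Section 3 treats the Gamma design and a confidence interval. The proofs are in the Appendix.

## 2. The NPMLE of Interval Censoring Model Case II with an Unbounded Gap Density

Let $X\sim F$ be independent of $(U,V)$, which has density $g$. We observe $n$ independent copies of $(U,V,1_{[X\le U]},1_{[X\le V]})$. Time is scaled to $[0,1]$. Let $I_i$ be the one of $(0,U_i]$, $(U_i,V_i]$, $(V_i,1]$ that contains $X_i$. For $I=(u,v]$ and any function $G$, write $|I|=v-u$ and $G(I)=G(v)-G(u)$. An NPMLE $\hat F_n$ is any measurably chosen maximizer of
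$$l_n(G)=\sum_{i=1}^n\log G(I_i)$$
over distribution functions with $G(0)=0$ and $G(1)=1$. We use the following conditions.

(C1) $F$ is supported on $[0,1]$, and its density $f$ is Lipschitz and strictly positive on $[0,1]$.

(C2) $(U,V)$ is supported on $\{0\le u\le v\le1\}$, and $g(u,v)=a(u,v)(v-u)^{\kappa-1}$, where $0<\kappa<1$ and $a$ is Lipschitz and strictly positive on this closed triangle.

**The limit model.** Identify $(u,v]$ with the point $(u,v)$. Let $\Pi$ be a Poisson process of intervals of the real line with intensity
$$\mu(du\,dv)=(v-u)^\kappa\,du\,dv,\qquad u<v .$$
Its log-likelihood is an infinite sum, so we maximize under local changes. A nondecreasing function $\Psi$ on $\mathbb R$, not necessarily right-continuous, is a *local NPMLE* if it has these three properties:

- $\Psi(I)>0$ for every $I\in\Pi$;
- $\Psi(s)-s=O(\log|s|)$ as $|s|\to\infty$;
- every nondecreasing $G$ that equals $\Psi$ outside a bounded set satisfies

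$$\limsup_{N\to\infty}\ \sum_{I\in\Pi,\ I\subset[-N,N]}\log\frac{G(I)}{\Psi(I)}\le0. \tag{1}$$

Adding a constant preserves these properties. We call $\Psi$ *centred* if $S^{-1}\int_{-S}^S\Psi(s)\,ds\to0$ as $S\to\infty$.

**Theorem 1** *Let $0<\kappa<1$.*

*(i) Almost surely a centred local NPMLE $\Psi$ exists. Any two agree at their continuity points and have the same increments $\Psi(I)$, $I\in\Pi$. Each fixed point is almost surely a continuity point, and the process $\Psi(s)-s$ is stationary.*

*(ii) Assume (C1) and (C2), fix $t\in(0,1)$, and put*
$$h_n=\left(\frac{f(t)^{1+\kappa}}{n\,a(t,t)}\right)^{1/(2+\kappa)} .$$
*The finite-dimensional distributions of $s\mapsto h_n^{-1}\{\hat F_n(t+sh_n/f(t))-F(t)\}$ converge to those of $\Psi$. In particular, with $Z_\kappa=\Psi(0)$,*
$$n^{1/(2+\kappa)}\big(\hat F_n(t)-F(t)\big)\xrightarrow{D}\left(\frac{f(t)^{1+\kappa}}{a(t,t)}\right)^{1/(2+\kappa)}Z_\kappa .$$

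The law of $Z_\kappa$ depends on $\kappa$ alone. We have no closed form for it, but we can determine the order of its tails.

**Theorem 2** *For $0<\kappa<1$, $Z_\kappa$ is symmetric about zero, and there are $0<c<C<\infty$ such that, for all large $x$,*
$$\exp(-Cx^{2+\kappa})\le P(|Z_\kappa|>x)\le\exp(-cx^{2+\kappa}).$$

The corresponding exponent is $2$ for the normal law and $3$ for Chernoff's law (Groeneboom, 1989). Hence $Z_\kappa$ is a multiple of neither, and different values of $\kappa$ give laws that are not rescalings of each other.

The next theorem gives a uniform rate and shows that the pointwise rate is optimal in the local two-point sense.

**Theorem 3** *Assume (C1) and (C2).*

*(i) $\sup_t|\hat F_n(t)-F(t)|=O_P\big((\log n/n)^{1/(2+\kappa)}\big)$.*

*(ii) Fix $t\in(0,1)$. There are $c>0$ and distribution functions $F_n$, with densities between $f/2$ and $2f$, such that for large $n$ every estimator $T_n$ satisfies*
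$$\max_{G\in\{F,F_n\}}P_G\big(|T_n-G(t)|\ge cn^{-1/(2+\kappa)}\big)\ge\tfrac14 .$$
*The error of $\hat F_n(t)$ is $O_P(n^{-1/(2+\kappa)})$ under both $F$ and $F_n$.*

## 3. Illustration for Applications

Let $U$ have a positive Lipschitz density $g_0$ on $[0,1]$. Let $V-U$ be an independent Gamma variable with shape $\kappa<1$ and scale $\vartheta$, and condition on the event $V\le1$, which has probability $p$. Then (C2) holds with
$$a(u,v)=\frac{g_0(u)\,e^{-(v-u)/\vartheta}}{p\,\vartheta^\kappa\,\Gamma(\kappa)} .$$
Condition (C1) holds, for example, for a uniform or truncated exponential event time. With $\kappa=1/2$ the NPMLE converges at rate $n^{2/5}$, without smoothing and without knowledge of $\kappa$.

The scale in Theorem 1 involves $f(t)$, but inference does not require an estimate of it. We can divide by a local feature of the fit, as Deng, Han and Zhang (2021) do in isotonic regression. Let $I_n^*$ be the shortest observed interval containing $t$, and let $I^*$ be the shortest interval of $\Pi$ containing $0$.

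**Corollary** *Under (C1) and (C2), for $t\in(0,1)$,*
$$\frac{\hat F_n(t)-F(t)}{\hat F_n(I_n^*)}\xrightarrow{D}\frac{\Psi(0)}{\Psi(I^*)}=:T_\kappa .$$

If $q$ is a continuity point of the law of $|T_\kappa|$, the interval $[\hat F_n(t)\pm q\hat F_n(I_n^*)]$ therefore has limiting coverage $P(|T_\kappa|\le q)$. Its use requires $\kappa$ and the quantiles of $T_\kappa$, which we have not tabulated.

## Appendix

Throughout, $\alpha=1-\kappa$. We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on the model, on $t$ and on fixed test functions, unless stated otherwise. We write $A\asymp B$ if also $B\lesssim A$.

### Proof of Theorem 1

Lemmas 1–4 bound the error of $\hat F_n$. Lemma 5 shows that its rescaled limit points are centred local NPMLEs, and Lemma 6 proves uniqueness.

Transform time by $F$. Then $X$ is uniform, $t$ becomes $x_0=F(t)$, and (C2) holds with a new function $a$, because divided differences of $F^{-1}$ are positive and Lipschitz. In terms of the new $a$,
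$$h:=h_n=(n\,a(x_0,x_0))^{-1/(2+\kappa)}.$$
Extend $a$ symmetrically. Write $\hat F=\hat F_n$, and put $\Phi(x)=\hat F(x)-x$ on $[0,1]$ and $\Phi=0$ elsewhere. Since $l_n$ involves finitely many points, $\hat F$ maximizes it over all nondecreasing functions with the same values at $0$ and $1$.

Let $g_1,g_2$ be the margins of $g$. Schick and Yu (2000) proved that $\int|\Phi|(g_1+g_2)\to0$ almost surely. By monotonicity, $\sup|\Phi|\to0$ almost surely.

Let $\Lambda$ be the sum of the laws of the *inner* interval $(U,V]$ and the *outer* intervals $(0,U]$ and $(V,1]$. The observed intervals have law $P(dI)=|I|\Lambda(dI)$ and empirical measure $P_n$. For bounded $\psi$,
$$\int\psi(I)\,d\Lambda=\psi(1)-\psi(0). \tag{A.1}$$
For $\varphi\in C_c^\infty(0,1)$ we have $\int\Phi(I)\varphi(I)|I|^{-1}d\Lambda=\langle\Phi,M\varphi\rangle$, the Lebesgue inner product, where
$$M\varphi(x)=k(x)\varphi(x)+\int_0^1\big(\varphi(x)-\varphi(y)\big)\,a(x,y)|x-y|^{\kappa-2}dy,\qquad k(x)=\frac{g_1(x)}x+\frac{g_2(x)}{1-x}.$$
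Put $d(x)=\min(x,1-x)$. The function $(1-x)g_1+xg_2$ is positive and Lipschitz, so $k\asymp1/d$ and $|k'|\lesssim1/d^2$.

A *box* is the set of intervals of one of the three types whose inspection endpoints lie in prescribed real intervals. It is a *lattice box* if the prescribed intervals are closed with ends in $x_0+h\mathbb Z$. For a lattice box $B$, let $R(B)$ be $2$ plus the largest distance of these ends from $x_0$, in units of $h$.

**Lemma 1** *For $\tau\ge1$ and a suitable constant $C$, the following event $\mathcal A_\tau$ has probability at least $1-e^{-\tau}$: for every lattice box $B$ and every box $Q\subset B$,*
$$n|P_n(Q)-P(Q)|\le C\{(nP(B)\tau_B)^{1/2}+\tau_B\},\qquad \tau_B=\tau+\log R(B).$$
*The same holds for $\Pi$ and $\mu$ in place of $nP_n$ and $nP$, with $x_0=0$ and $h=1$.*

*Proof.* Apply Bernstein's inequality to the number $N$ of points in $B$. Given $N$, apply Kiefer's (1961) inequality, by which a bivariate empirical distribution function is farther than $xN^{-1/2}$ from its mean, in supremum norm, with probability at most $Ce^{-cx^2}$. For one $B$, the bound then fails with probability at most $e^{-C'\tau_B}$, where $C'$ can be made as large as we wish. There are $O(R^4)$ lattice boxes with $R(B)\le R$, so a union bound finishes the proof. □

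Lemmas 2–4 are deterministic statements on $\mathcal A_\tau$. For $nw^{2+\kappa}\ge1$ define
$$\nu(z,w)=\frac{\tau+\log\{2+(|z-x_0|+w)/h\}}{nw^{2+\kappa}},\qquad\sigma=\nu^{1/2}+\nu .$$
If $Q$ is an inner box with one endpoint within $Cw$ of $z$ and the other within $C2^jw$, then
$$|P_n(Q)-P(Q)|\lesssim(1+j)\,2^{j(1+\kappa)/2}\,w^{2+\kappa}\,\sigma(z,w). \tag{A.2}$$
If $Q$ is a box of intervals $(0,v]$ with $|v-z|\le Cw$, then
$$|P_n(Q)-P(Q)|\lesssim\{w(z+w)\}^{1/2}\,w^{1+\kappa/2}\,\sigma(z,w), \tag{A.3}$$
and symmetrically for intervals $(u,1]$.

A function of bounded variation is a signed mixture of indicators of intervals, and a smooth function of two variables is a signed mixture of indicators of quadrants. Bounds for boxes therefore extend to such functions and their products, multiplied by the total mass of the mixture. We call this integration by parts.

For $\theta\in C_c^\infty(-1,1)$ put $\theta_{z,r}(x)=\theta((x-z)/r)$, and let $\lambda(z,r)=r^\kappa+r/d(z)$. Let
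$$\delta=\kappa^3/100,\qquad\gamma_0=\alpha\delta/4,\qquad 0<\gamma\le\gamma_0 .$$
The constants in Lemmas 2 and 3 do not depend on $\gamma$.

**Lemma 2** *Suppose $n^{-1/(2+\kappa)}\le r\le d(z)/4$ and $|\Phi(x)|\le b(1+|x-z|/r)^\gamma$ for all $x$. Then*
$$|\langle\Phi,M\theta_{z,r}\rangle|\lesssim\lambda(z,r)\{b^2/r+r\sigma(z,r)\}.$$

*Proof.* Let $K(u,v)=\{\theta_{z,r}(v)-\theta_{z,r}(u)\}/(v-u)$. This smooth function vanishes unless $u$ or $v$ is within $r$ of $z$, and
$$|\partial_u^i\partial_v^jK|\lesssim\frac{(r+|u-z|)^{-i}(r+|v-z|)^{-j}}{r+|v-u|},\qquad i,j\in\{0,1\}. \tag{A.4}$$
Over the intervals with an endpoint within $2r$ of $z$, direct integration gives
$$\int\frac{|\Phi(I)|}{r+|I|}\,d\Lambda\lesssim\lambda(z,r)\,b. \tag{A.5}$$
This proves the lemma if $b>r/100$. So assume $b\le r/100$, in which case $|\Phi(x)|\le(r+|x-z|)/100$.

Put $\hat K(u,v)=K(\hat F(u),\hat F(v))$. The function $\hat F+\epsilon\,\theta_{z,r}\circ\hat F$ is nondecreasing for small $|\epsilon|$, so $P_n\hat K=0$. By (A.1), $\int\hat K\,\hat F(I)\,d\Lambda=0$. Since $\hat F(I)=|I|+\Phi(I)$, we obtain the exact identities
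$$\int\hat K\,\Phi(I)\,d\Lambda=(P_n-P)\hat K,\qquad \langle\Phi,M\theta_{z,r}\rangle=(P_n-P)\hat K-\int(\hat K-K)\Phi(I)\,d\Lambda. \tag{A.6}$$
By (A.4), $|\hat K-K|\lesssim(b/r)/(r+|I|)$. By (A.5), the last integral is $O(\lambda b^2/r)$.

For the empirical term, use a smooth partition of unity to write $K=\sum_{j\ge0}K_j$, where $K_j$ is supported at distance of order $2^jr$ from $(z,z)$, or within $Cr$ if $j=0$. By (A.4), $\iint|\partial_1\partial_2K_j|\lesssim(2^jr)^{-1}$. Moreover,
$$K_j(\hat F(u),\hat F(v))=\iint\partial_1\partial_2K_j(p,q)\,1\{\hat F(u)\ge p,\ \hat F(v)\ge q\}\,dp\,dq. \tag{A.7}$$
The sets on the right are quadrants, because $\hat F$ is monotone. On inner intervals the left side vanishes outside two boxes of the kind in (A.2). Hence inner intervals contribute at most
$$C\sum_j(1+j)2^{-j\alpha/2}\,r^{1+\kappa}\sigma\lesssim\lambda r\sigma .$$
On intervals $(0,v]$, $\hat K$ has variation $O(1/z)$. By (A.3) their contribution is $O\big((r/z)^{1/2}r^{\kappa/2}\,r\sigma\big)=O(\lambda r\sigma)$. The other outer intervals are symmetric. □

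Now take $\theta$ even and nonnegative, with $\theta(0)>0$ and $\int\theta=1$. Its Fourier transform $\tilde\theta$ is positive on $[-1,1]$. Let $\eta$ be an even Schwartz function whose Fourier transform $\tilde\eta$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\eta_r=r^{-1}\eta(\cdot/r)$.

**Lemma 3** *Suppose that $m$ is sufficiently small, $\sigma(x,m)\le1$, $d(x)\ge m^\alpha$, and*
$$|\Phi(y)|\le m(1+|y-x|/m)^\gamma\quad\text{for all }y. \tag{A.8}$$
*Then $|\eta_r*\Phi(x)|\lesssim m\{(m/r)^{\kappa/3}+m^{\gamma_0}\}$ for $m\le r\le m^{1-\kappa/2}$.*

*Proof.* Write $d=d(x)$. For any $r\ge m$ and $z$, put $\rho=1+|z-x|/r$. The growth condition of Lemma 2 holds with $b=m(\rho r/m)^\gamma$, and $r\sigma(z,r)\lesssim m(m/r)^{\kappa/2}\{1+\log(\rho r/m)\}$. Thus
$$|\langle\Phi,M\theta_{z,r}\rangle|\lesssim\lambda(z,r)\,\rho\,m(m/r)^{\kappa/3}\qquad(m\le r\le d(z)/4). \tag{A.9}$$

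*Step 1: one frequency band.* Let $L\varphi(y)=\int_{\mathbb R}(\varphi(y)-\varphi(y'))|y-y'|^{\kappa-2}dy'$. This operator has Fourier multiplier $c_\kappa|\xi|^\alpha$ with $c_\kappa>0$. Freeze the coefficients of $M$ by setting $M_x=k(x)+a(x,x)L$, and write $\lambda=\lambda(x,r)$.

Let $r\le d/8$ and $|z-x|\le d/4$. In $\langle\Phi,(M-M_x)\theta_{z,r}\rangle$, the variation of $k$ contributes $O(\lambda b\rho r/d)$. The variation of $a$ contributes $O(r^\kappa b\{\rho r+r^{\alpha-\gamma}\})$, and the region outside $[0,1]$ contributes $O(r^\kappa b(r/d)^\alpha)$. Therefore
$$|\langle\Phi,M_x\theta_{z,r}\rangle|\lesssim\lambda\rho^2\{m(m/r)^{\kappa/3}+m^{1-\gamma}(r/d)^{\alpha/2}\}. \tag{A.10}$$
This also holds for $|z-x|>d/4$, where the left side is $O(\lambda b)$ and $\rho r/d\gtrsim1$.

Define $\chi$ by
$$\tilde\chi(\xi)=\frac{\lambda\{\tilde\eta(\xi)-\tilde\eta(2\xi)\}}{\tilde\theta(\xi)\{rk(x)+c_\kappa a(x,x)r^\kappa|\xi|^\alpha\}} .$$
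The numerator is supported on $\frac14\le|\xi|\le1$, so $\chi$ is a Schwartz function, uniformly in $x$ and $r$. With $\chi_r=r^{-1}\chi(\cdot/r)$,
$$(\eta_r-\eta_{2r})*\Phi(x)=\lambda^{-1}\int\chi_r(x-z)\,\langle\Phi,M_x\theta_{z,r}\rangle\,dz. \tag{A.11}$$
Insert (A.10) and sum over the scales $r,2r,\dots$ up to $r_0=2^ir\asymp dm^\delta$. The sum obeys the bound of the lemma. It remains to bound $\eta_{r_0}*\Phi(x)$.

*Step 2: the case $d\le m^{2\delta/\kappa}$.* Here $r_0^\kappa/(r_0k(x))\asymp d^\kappa m^{-\alpha\delta}\le m^\delta$. So, at scale $r_0$, we have $\lambda\asymp r_0k(x)$ and $|\langle\Phi,L\theta_{z,r_0}\rangle|\lesssim\lambda\rho m^{1-\gamma+\delta}$. By (A.10),
$$r_0^{-1}|\langle\Phi,\theta_{z,r_0}\rangle|\lesssim\rho^2m\{(m/r_0)^{\kappa/3}+m^{\gamma_0}\}.$$
Since $\eta$ is the convolution of $\theta$ with a Schwartz function, the required bound follows.

*Step 3: the case $d>m^{2\delta/\kappa}$.* Put $r_1=m^{\kappa/12}$, $\Phi_1(z)=r_1^{-1}\langle\Phi,\theta_{z,r_1}\rangle$ and $E=\{z\in[0,1]:d(z)\ge r_1^{1/2}\}$. Note that $\sup|\Phi|\lesssim m^{1-\gamma}$. We claim that, for $z\in E$,
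$$|M\Phi_1(z)-r_1^{-1}\langle\Phi,M\theta_{z,r_1}\rangle|\lesssim m^{1-\gamma}\{r_1^\kappa+r_1/d(z)^2\}. \tag{A.12}$$

Let $J(y,s)=a(y,y+s)|s|^{\kappa-2}1\{0\le y+s\le1\}$. For $|s|\le r_1$, replacing $a$ by $a(z,z)$ changes each of the two terms by $O(m^{1-\gamma}r_1^\kappa)$. After the replacement their contributions agree, by translation invariance. For $|s|>r_1$, both terms integrate $r_1^{-1}\theta_{z,r_1}(y)\{\Phi(y)-\Phi(y+s)\}$, the first against $J(z,s)$ and the second against $J(y,s)$. For $|y-z|\le r_1$,
$$|k(y)-k(z)|+\int_{|s|>r_1}|J(y,s)-J(z,s)|\,ds\lesssim r_1^\kappa+r_1/d(z)^2 .$$
This proves (A.12).

By (A.9), the second term in (A.12) is $O(r_1^{-3}m^{1+\kappa/3})=O(mr_1)$. Integrate $\operatorname{sign}(\Phi_1)M\Phi_1$ over $E$. The double integral over $E\times E$ is nonnegative by symmetry. The one over $E\times([0,1]\setminus E)$ is $O(m^{1-\gamma}r_1^{\kappa/2})$. Since $k\gtrsim1$,
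$$\int_E|\Phi_1|\lesssim m^{1-\gamma}r_1^{\kappa/2}=m^{1-\gamma+\kappa^2/24}.$$

Now $r_0\gtrsim m^{3\delta/\kappa}\gg r_1$. Dividing Fourier transforms shows that $\eta_{r_0}*\Phi$ is the convolution of $\Phi_1$ with a uniformly Schwartz kernel of width $r_0$. Hence
$$|\eta_{r_0}*\Phi(x)|\lesssim r_0^{-1}\int_E|\Phi_1|+m^{1-\gamma}r_0/d\lesssim m^{1-\gamma+\delta}\le m^{1+\gamma_0}.\qquad\square$$

**Lemma 4** *There is $m_0>0$ such that, on $\mathcal A_\tau\cap\{\sup|\Phi|\le m_0/2\}$,*
$$|\Phi(y)|\lesssim h\,\{\tau+\log(2+|y-x_0|/h)\}^{1/(2+\kappa)}\quad\text{for all }y. \tag{A.13}$$

*Proof.* We first show that, for suitable constants $\gamma,\epsilon_0,m_0$, no $x$ and $m\le m_0$ satisfy (A.8) together with
$$|\Phi(x)|\ge(1-\epsilon_0)m,\qquad\sigma(x,m)\le\epsilon_0 .$$
The constants are chosen in this order: $A$ large, then $\epsilon$ and $\gamma$ small, then $\epsilon_0$ and $m_0$ small. Suppose such $x,m$ exist. By reflection we may assume $\Phi(x)>0$. Put $d=d(x)$, $w=\epsilon m$ and
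$$\omega(y)=\big(\Phi(y)-m+w-|y-x|/2\big)_+ .$$

By (A.8), $\omega(y)\le(w-|y-x|/4)_+$. Since $\hat F$ is monotone, $\omega$ has variation $O(w)$, and $\omega\ge w/4$ on $[x,x+w/4]$. So $\int\omega\asymp w^2$. The function $\hat F-\omega$ is the minimum of two nondecreasing functions, and $\omega(0)=\omega(1)=0$. Therefore
$$\omega(I)\le\hat F(I),\qquad P_n\{\omega(I)/\hat F(I)\}\ge0. \tag{A.14}$$
We bound this average from above over three classes of intervals. By (A.2), (A.3) and integration by parts on dyadic boxes, the replacements of $P_n$ by $P$ below cost at most
$$C_{A,\epsilon}\,\sigma(x,w)\,w^2\{m^\kappa+m/(d+m)\},$$
and $\sigma(x,w)\to0$ as $\epsilon_0\to0$.

*(a) Inner intervals with both endpoints within $10w$ of $x$.* The ratio in (A.14) is at most one, so they contribute at most $Cw^{2+\kappa}$. Their contribution to $\int\omega(I)d\Lambda$ is also $O(w^{2+\kappa})$.

*(b) The other inner intervals.* Let $y$ be the endpoint with $\omega(y)>0$, let $y'$ be the other endpoint, and put $\ell=|I|\ge6w$. With $\beta=\Phi(y)-\Phi(y')$, we have $\hat F(I)=\ell\pm\beta$ and
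$$\frac{\omega(I)}{\hat F(I)}=\frac{\omega(I)}\ell-\frac{\omega(y)\beta}{\ell\hat F(I)} .$$
Put $\beta_0(y')=(m-\Phi(y'))_+$ and $\beta_1(\ell)=w+m\{(1+2\ell/m)^\gamma-1\}$. Then $\beta\ge\beta_0-\beta_1$ and $\beta_1\le\ell/2$. Considering the two signs of $\beta$ gives
$$\frac{\omega(I)}{\hat F(I)}\le\frac{\omega(I)}\ell+\frac{2\omega(y)\beta_1(\ell)}{\ell^2}-\frac{\omega(y)\min(\beta_0(y'),\ell)}{2\ell^2}. \tag{A.15}$$
The $P$-integral of the first term is the integral of $\omega(I)$ against $\Lambda$ over this class. The second term contributes at most $Cw^2\int_w^\infty\beta_1(\ell)\ell^{\kappa-2}d\ell\lesssim w^2(w^\kappa+\gamma m^\kappa)$.

The third term is nonpositive. When $d\ge m^\alpha$ we can say more. Lemma 3 with $r=Am$ gives $\int\eta_r(x-y')\{m-\Phi(y')\}dy'\ge m/2$. By (A.8),
$$(\Phi(y')-m)_+\le\gamma|y'-x|,\qquad\beta_0(y')\le2m+\gamma|y'-x| .$$
So, if $\gamma A$ is small, there is $C_1$ depending only on $\eta$ such that
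$$\int_{r/C_1\le|y'-x|\le C_1r}\beta_0(y')\,dy'\gtrsim mr .$$
On this range $\ell\asymp r$ and $\beta_0\le3m\le\ell$, and $\beta_0$ has variation $O(r)$. Keeping only this range, the third term of (A.15) contributes at most $-cA^{-\alpha}m^\kappa w^2$.

*(c) Outer intervals.* Where $\omega(y)>0$ we have $1-y\ge\Phi(y)\ge3m/4$. The ratio in (A.14) is at most $\omega(y)/(y+m/2)$ for $(0,y]$, and at most $-\omega(y)/(1-y-m/2)$ for $(y,1]$. The $P$-integral of these bounds is
$$\int_{\rm outer}\omega(I)\,d\Lambda-\frac m2\int\omega(y)\Big\{\frac{g_1(y)}{y+m/2}+\frac{g_2(y)}{1-y-m/2}\Big\}dy\le\int_{\rm outer}\omega(I)\,d\Lambda-\frac{cw^2m}{d+m}.$$

Add the three classes, use $\int\omega(I)d\Lambda=0$, and divide by $w^2$. For small $\epsilon_0$ this gives
$$0\le C(\epsilon^\kappa+\gamma)m^\kappa-cA^{-\alpha}m^\kappa\,1\{d\ge m^\alpha\}-\frac{cm}{d+m}.$$
If $d<m^\alpha$, then $m/(d+m)\ge m^\kappa/2$. In either case the right side is negative for small $\epsilon$ and $\gamma$, a contradiction.

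Now fix $y$ with $\Phi(y)\ne0$. Let $b$ be the least number such that $|\Phi(x)|\le b(1+|x-y|/b)^\gamma$ for all $x$. Since $|\Phi(y)|\le b$, we may assume $b\ge\max(h,n^{-1/(2+\kappa)})$. By minimality there is $x$ with $|\Phi(x)|\ge(1-\epsilon_0)m$, where $m=b(1+|x-y|/b)^\gamma$. Then $m\le m_0$, and (A.8) holds because $m\le b+|x-y|$. Hence $\sigma(x,m)>\epsilon_0$. As $|x-y|/h\le(m/h)^{1/\gamma}$, this means
$$(m/h)^{2+\kappa}\lesssim\tau+\log(2+|y-x_0|/h)+\log(m/h).$$
Since $b\le m$, (A.13) follows. □

From now on $\gamma$ is fixed. Let $\Psi_n(s)=\{\hat F(x_0+hs)-x_0\}/h$, and let $\Pi_n$ be the set of observed intervals in the coordinate $s$. On each square $[-N,N]^2$ the intensity of the binomial process $\Pi_n$ converges in $L_1$ to that of $\Pi$. So the restricted processes converge in total variation. We can therefore construct all samples and $\Pi$ on one probability space so that, for some $N_n\to\infty$, $\Pi_n=\Pi$ on $[-N_n,N_n]^2$ with probability tending to one. Let $\mathcal E_{n,\tau}$ be the intersection of this event with the event in Lemma 4. Then $\liminf_nP(\mathcal E_{n,\tau})\ge1-e^{-\tau}$.

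**Lemma 5** *Fix $\tau$ and an outcome. Every sequence of $n$ along which $\mathcal E_{n,\tau}$ occurs has a subsequence along which $\Psi_n$ converges pointwise to a centred local NPMLE.*

*Proof.* By (A.13) and Helly's theorem, a subsequence converges everywhere to a nondecreasing $\Psi$ with the required growth.

Let $G_n$ be nondecreasing and equal to $\Psi_n$ outside $(-R,R)$, and put $\omega_n=G_n-\Psi_n$. The variation of $\omega_n$ is bounded in $n$. Constants in this proof may depend on $R$ and $\tau$. Take $N$ large, and consider $I\in\Pi_n$ with an endpoint in $[-R,R]$ and $I\not\subset[-N,N]$. By (A.13),
$$\log\frac{G_n(I)}{\Psi_n(I)}=\frac{\omega_n(I)}{|I|}+O\Big(\frac{\log|I|}{|I|^2}\Big).$$
There are $O(\ell^{1+\kappa})$ such inner intervals of length about $\ell$, and $O(nh)$ such outer intervals, of length about $1/h$. So the remainders sum to $O(N^{-\alpha}\log N)+o(1)$.

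By Lemma 1, the sum of the linear terms differs from their integral against the intensity by $O(N^{-\alpha/2}\log N)+O(h^{\alpha/2})$. By (A.1), that integral is minus the corresponding integral over $I\subset[-N,N]$. Up to $o(1)$, the latter equals
$$\int_{I\subset[-N,N]}\omega_n(I)|I|^{\kappa-1}du\,dv=\frac1\kappa\int\omega_n(s)\{(N+s)^\kappa-(N-s)^\kappa\}\,ds=O(N^{-\alpha}). \tag{A.16}$$
Since $\Psi_n$ maximizes the likelihood,
$$\limsup_n\sum_{I\in\Pi,\ I\subset[-N,N]}\log\frac{G_n(I)}{\Psi_n(I)}\le CN^{-\alpha/2}\log N. \tag{A.17}$$

Given a nondecreasing $G$ equal to $\Psi$ outside $(-R,R)$, define $G_n$ on $(-R,R)$ by truncating $G$ to $[\Psi_n(-R),\Psi_n(R)]$. Then $G_n\to G$ pointwise. Suppose $\Psi(I_0)=0$ for some $I_0\in\Pi$. Choose $R$ and $G$ with $G(I_0)>0$, and apply (A.17) to $(G_n+\Psi_n)/2$. Every term is at least $-\log2$ and one tends to infinity, which is impossible. So all $\Psi(I)$ are positive, and (A.17) gives (1).

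Finally, let $S$ be large and $|s|\le S$. By (A.13), Lemma 3 applies for large $n$ with $x=x_0+hs$, $m=h\log S$ and $r=hS^{1/2}$. Letting $n\to\infty$ shows that $\eta_{\sqrt S}*(\Psi-\mathrm{id})$ tends to zero uniformly on $[-S,S]$ as $S\to\infty$. Its integral over $[-S,S]$ differs from that of $\Psi$ by $O(S^{1/2}\log S)$. Hence $\Psi$ is centred. □

**Lemma 6** *Almost surely, any two local NPMLEs $\Psi_1,\Psi_2$ have the same increments over all $I\in\Pi$, and $D=\Psi_2-\Psi_1$ is constant on its set of continuity points.*

*Proof.* Almost surely $\Pi$ satisfies Lemma 1 for some $\tau$. Constants may now depend on the outcome and on $\Psi_1,\Psi_2$. We write $A\preceq B$ if $A\le CB\log^CR$ for all large integers $R$.

Let $\Psi$ be a local NPMLE, and let $\omega$ have bounded support with $\Psi+\omega$ nondecreasing. Then $\sum_\Pi\{\omega(I)/\Psi(I)\}^2<\infty$. Applying (1) to $\Psi+\epsilon\omega$ and letting $\epsilon\downarrow0$ gives
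$$\limsup_N\sum_{I\in\Pi,\ I\subset[-N,N]}\frac{\omega(I)}{\Psi(I)}\le0. \tag{A.18}$$

*Step 1: $1+|I|\preceq\Psi(I)$ for all $I\in\Pi$ with an endpoint in $[-4R,4R]$.* For $|I|\ge\log^2R$ this follows from the growth condition. Given a shorter $I_0$, take a concentric interval $J$ of length $2\log^2R$, so that $\Psi(J)\ge1$. Let $\Psi+\omega$ be obtained by moving all the increase of $\Psi$ on $J$ to the midpoint.

In (A.18), $I_0$ contributes at least $1/\Psi(I_0)-1$. The intervals lying within distance $\log^3R$ of $J$ number $\preceq1$, and each contributes at least $-1$. The others contribute $\preceq1$ in absolute value, by the linearization in Lemma 5 and the cancellation (A.16). So $1/\Psi(I_0)\preceq1$.

*Step 2: averages of $D$.* By (A.18) and (A.16), the identities (A.6) hold for each $\Psi_i$. Here $\Pi$, $\mu$, $|I|^{-1}\mu$ and $L$ replace $P_n$, $P$, $\Lambda$ and $M$, and sums and integrals are limits over $I\subset[-N,N]$. We claim that
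$$|\langle D,L\theta_{z,r}\rangle|\lesssim r^{-\alpha/2}\log^C(r+|z|),\qquad r\ge2,\ z\in\mathbb R. \tag{A.19}$$

By (A.5), this is trivial unless $r$ is large and $\log(r+|z|)\le r^{1/2}$. In that case subtract the identities for $\Psi_1$ and $\Psi_2$. The last terms in (A.6) are $O(r^{-\alpha}\log^2(r+|z|))$. In (A.7), the corners of the quadrants for $\Psi_1$ and $\Psi_2$ differ by $O(\log(2^jr+|z|))$. On the relevant support, the two indicators therefore differ on boundedly many boxes with one side of this length and the other $O(2^jr)$. By Lemma 1, the empirical terms differ by at most
$$C\sum_j(2^jr)^{-1}(2^jr)^{(1+\kappa)/2}\log^C(2^jr+|z|).$$
This proves (A.19).

Formula (A.11), with $k=0$, $a=1$ and $\lambda=r^\kappa$, now gives $|(\eta_r-\eta_{2r})*D(x)|\lesssim r^{-(1+\kappa)/2}\log^C(r+|x|)$. So $\eta_r*D(x)$ converges along dyadic $r\to\infty$. The limit does not depend on $x$, because the derivative of $\eta_r*D$ tends to zero locally uniformly. Subtract this constant from $\Psi_2$. Then
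$$|\eta_r*D(x)|\preceq r^{-(1+\kappa)/2}\qquad(|x|\le R,\ \ 2\le r\le R,\ r\text{ dyadic}). \tag{A.20}$$

*Step 3: a Caccioppoli inequality.* Put
$$c_I=\frac1{\Psi_1(I)\Psi_2(I)},\qquad E_R=\sum_{I\in\Pi,\ I\subset[-R,R]}c_ID(I)^2,\qquad Y_R=\frac1R\int_{-R}^RD^2 .$$
We show that, for $q\ge0$,
$$Y_R\preceq R^{-q}\quad\Longrightarrow\quad E_R\preceq R^{\kappa-q}+R^{-\alpha/2}. \tag{A.21}$$

Let $\zeta$ equal $1$ on $[-2R,2R]$, vanish outside $[-3R,3R]$, and be linear in between. Put
$$T(y)=\operatorname{sign}(y)(|y|-R^{-3/2})_+,\qquad W(p_1,p_2)=T\big(\tfrac12\zeta(p_1)^2(p_2-p_1)\big).$$
Consider the convex strip $|p_2-p_1|\le\log^2R$. At its points with $W\ne0$ we have $\zeta(p_1)\ge R^{-3/4}/\log R$, which is much larger than $|\zeta'(p_1)(p_2-p_1)|$. So $-1\le\partial_1W\le0$ and $0\le\partial_2W\le\frac12$ on the strip. Hence $\omega=W(\Psi_1,\Psi_2)$ is supported in $[-4R,4R]$, and both $\Psi_1+\omega$ and $\Psi_2-\omega$ are nondecreasing.

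Adding the two instances of (A.18) gives $\sum c_I\,\omega(I)D(I)\le0$. By Step 1 this sum converges absolutely, and removing the truncation $T$ changes it by $\preceq R^{-3/2}\cdot R$. With $\xi=\zeta\circ\Psi_1$, we have the identity
$$(\xi^2D)(I)\,D(I)=\{(\xi D)(I)\}^2-D(u)D(v)\,\xi(I)^2 .$$
Step 1 also gives $c_I\xi(I)^2\preceq(R+|I|)^{-2}$. Therefore
$$E_R\preceq R^{-1/2}+\sum\frac{D(u)^2+D(v)^2}{(R+|I|)^2},$$
where the sum is over $I\in\Pi$ with an endpoint in $[-4R,4R]$.

Take the intervals whose other endpoint lies in $[-S,S]$, where $S=2^jR\ge4R$. On each unit interval in $[-S,S]$, $D^2$ has variation $O(\log^2S)$. By Lemma 1 on these unit intervals, the sum of $D(u)^2+D(v)^2$ is at most a power of $\log S$ times
$$S^{1+\kappa}RY_{4R}+RS^{1+\kappa}Y_S+RS^{(1+\kappa)/2}+S(RS^\kappa)^{1/2}.$$
Multiplying by $S^{-2}$ and summing over $j$ proves (A.21).

*Step 4: a Poincaré inequality.* Let $\epsilon=\alpha/8$, $\ell=R^{1-\epsilon}$ and $\mathcal S=\{I\subset[-R,R]:|I|\le2\ell\}$. We first show that, outside a null set not depending on $\Psi_1,\Psi_2$,
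$$\int_{\mathcal S}D(I)^2d\mu\preceq\sum_{I\in\Pi\cap\mathcal S}D(I)^2+R^{3/2}+R^{1+\kappa}. \tag{A.22}$$

Divide $[-R,R]$ into cells of length $R^{-10}$. Two endpoints of intervals in $\Pi\cap\mathcal S$ share a cell with probability $O(R^{-5})$. By the Borel–Cantelli lemma this does not happen for large $R$.

Consider nondecreasing functions that are constant on cells and take values in $R^{-1/2}\mathbb Z\cap[-2R,2R]$. There are $\exp\{O(R^{3/2}\log R)\}$ pairs of them. For a pair whose difference $D_0$ is bounded by $\log^2R$, put $\phi(I)=D_0(I)^21_{\mathcal S}(I)/(4\log^4R)\le1$. Then $E\exp(-\Pi\phi)\le\exp(-\mu\phi/2)$. A union bound and the Borel–Cantelli lemma show that eventually
$$\mu\phi\le2\Pi\phi+R^{3/2}\log^2R\quad\text{for all such pairs.}$$

On each cell, replace $\Psi_1$ and $\Psi_2$ by their values at the endpoint lying in that cell, or at its centre if there is none. Then round down to $R^{-1/2}\mathbb Z$. The squared errors contribute $O(R^{-1}R^{2+\kappa})$ to both the sum and the integral. This proves (A.22).

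Choose a dyadic $r\asymp\ell R^{-\alpha\epsilon/2}$. For $|x|\le R/2$, the Cauchy–Schwarz inequality and the rapid decay of $\eta$ give
$$D(x)^2\lesssim\{\eta_r*D(x+\ell)\}^2+\frac1r\int_{\ell/2}^{2\ell}\{D(x+s)-D(x)\}^2ds+R^{-1}.$$
Integrate over $x$, and use (A.20), (A.22) and $c_I\gtrsim\ell^{-2}$ on $\mathcal S$. We obtain
$$Y_{R/2}\preceq r^{-1-\kappa}+R^{-1}+\frac{\ell^2E_R+R^{3/2}+R^{1+\kappa}}{Rr\ell^\kappa}\preceq R^{-\kappa-\alpha\epsilon/2}E_R+R^{-\kappa-\epsilon}. \tag{A.23}$$

*Step 5: conclusion.* The bound $Y_R\preceq R^{-q}$ holds with $q=0$. By (A.21) and (A.23), any valid $q$ can be replaced by $\min(q+\alpha\epsilon/2,\ \kappa+\epsilon)$. After finitely many steps $q>\kappa$, and then $E_R\to0$. Since $E_R$ is nondecreasing, $D(I)=0$ for all $I\in\Pi$.

Suppose $D$ is nonzero at a continuity point. Then $D^2\ge c>0$ on some interval $J$ of positive length. Hence $D(v)^2\ge c$ for all $(u,v]\in\Pi$ with $u\in J$ and $v\in[R,2R]$, and there are $\asymp R^{1+\kappa}$ such intervals. But, as in Step 3, the sum of $D(v)^2$ over them is
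$$\preceq R^{1+\kappa}Y_{2R}+R^{1+\kappa/2}\preceq R^{1+\kappa/2}.$$
This is a contradiction. □

We now finish the proof of the theorem. The event $\mathcal E_{n,\tau}$ occurs infinitely often with probability at least $1-e^{-\tau}$. So Lemma 5 gives a centred local NPMLE almost surely. Lemma 6 gives uniqueness, since centring determines the constant.

By uniqueness, $\Psi_n$ converges to $\Psi$ at continuity points, and in the increments over intervals of $\Pi$, along the whole sequence of $n$ for which $\mathcal E_{n,\tau}$ occurs. In particular, the integrals of $\Psi$ over bounded intervals are limits in probability of those of $\Psi_n$, so they are measurable. They depend on $\Pi$ alone.

The function $\Psi(\cdot+s)-s$ is a centred local NPMLE for $\Pi-s$. Indeed, by the estimates in Lemma 5, shifting the window $[-N,N]$ by a fixed amount changes the sum in (1) by $o(1)$. Since $\Pi-s$ has the law of $\Pi$, the process $\Psi(s)-s$ is stationary. A monotone function has countably many jumps, so the probability of a jump at a fixed point is zero.

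Letting $\tau\to\infty$, we conclude that $\Psi_n(s)\to\Psi(s)$ in probability for every $s$. In the original time scale, $F(t+sh/f(t))=x_0+h(s+o(1))$. Part (ii) follows by monotonicity. □

### Proof of Theorem 2

The function $-\Psi(-s)$ is a centred local NPMLE for the reflection of $\Pi$, which has the same law as $\Pi$. This gives symmetry. By (A.13), $P(|Z_\kappa|>C\tau^{1/(2+\kappa)})\le e^{-\tau}$ for $\tau\ge1$, which is the upper bound.

For the lower bound write $\Phi(s)=\Psi(s)-s$. Let $y$ be large, put $r=100y$, and consider the event
$$|\Phi(s)|\le y(1+|s|/r)^\gamma\quad\text{for all }s. \tag{A.24}$$
Let $N_0$ be the number of intervals of $\Pi$ contained in $[0,y]$, and let $\Pi'$ consist of the others. Let $\mathcal B$ be the event that $\Pi'-\mu$ satisfies the bounds of Lemma 1 with $\tau=r^{2+\kappa}$ and a sufficiently large constant. On $\mathcal A_\tau$ we have $N_0\lesssim\tau$, so $\mathcal A_\tau\subset\mathcal B$ and $P(\mathcal B)\ge\frac12$. The event $\mathcal B$ is independent of $N_0$.

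Use (A.6) for $\Pi$ with $z=0$ and a test function $\theta$ such that $\theta(x)=x$ on $[-\frac12,\frac12]$. Under (A.24), $\hat K=1/r$ on the $N_0$ intervals inside $[0,y]$. Hence
$$\frac{N_0}r=\int\hat K\,\frac{\Phi(I)}{|I|}\,d\mu-(\Pi'-\mu)\hat K .$$
On $\mathcal B$ both terms on the right are $O(r^{1+\kappa})$, by the proof of Lemma 2. So (A.24) and $\mathcal B$ together imply $N_0\le C_2y^{2+\kappa}$ for a constant $C_2$.

Now $N_0$ is Poisson with mean proportional to $y^{2+\kappa}$. By Stirling's formula and independence, (A.24) fails with probability at least $\exp(-C_3y^{2+\kappa})$.

If (A.24) fails, monotonicity gives an integer $i$ with $|\Phi(i)|>\frac12y(1+|i|/r)^\gamma$. By stationarity and the upper bound, the integers with $|i|>C_4y$ account for probability at most $\frac12\exp(-C_3y^{2+\kappa})$, provided $C_4$ is large. Therefore
$$(2C_4y+1)\,P(|Z_\kappa|>y/2)\ge\tfrac12\exp(-C_3y^{2+\kappa}),$$
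which gives the lower bound. □

### Proof of Theorem 3

(i) This follows from Lemmas 1 and 4 and the uniform consistency of $\hat F_n$.

(ii) Work in the transformed time scale, with $\theta$ as chosen before Lemma 3. Put $F_n(x)=x+\epsilon h\,\theta_{x_0,h}(x)$. For small fixed $\epsilon$ its density lies between $\frac12$ and $2$. The chi-square divergence for one observation is
$$\epsilon^2h^2\int\frac{\theta_{x_0,h}(I)^2}{|I|}\,d\Lambda\lesssim\epsilon^2h^{2+\kappa}\lesssim\frac{\epsilon^2}n .$$
So, for small $\epsilon$, the divergence for the whole sample is at most $1$, and the total variation distance is at most $\frac12$. The two values of the parameter differ by $\epsilon h\theta(0)$, and the two-point testing bound gives the stated inequality.

The bounded divergence also makes the laws under $F_n$ contiguous to those under $F$. The last assertion then follows from Theorem 1. □

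### Proof of the Corollary

Infinitely many intervals of $\Pi$ contain $0$, but only finitely many of any bounded length. So $I^*$ exists and is almost surely unique. Under the coupling, the rescaled $I_n^*$ equals $I^*$ with probability tending to one. The change of time scale does not affect this, since $f$ is positive and continuous.

The proof of Theorem 1 shows that $(\Psi_n(0),\Psi_n(I^*))\to(\Psi(0),\Psi(I^*))$ in probability, and $\Psi(I^*)>0$. Taking the ratio gives the result. □
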